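# Asymptotic Normality for Sufficient Dimension Association: A Counterexample, a Short Proof and a Bias Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient dimension association (SDA) measures the conditional dependence between a response and one of many Gaussian predictors. The main theorem of Ye, Rakshe and Liang (2024) asserts that a LASSO-based estimator of the SDA is asymptotically normal. That theorem is false as stated, so it cannot be proved at full strength. We give a linear null model that meets all its hypotheses and in which the normalized error diverges. We then give a short proof of a corrected theorem: the asserted limit holds once an explicit bias is removed. The proof covers every sparsity level and number of slices allowed originally, and it uses fewer assumptions. Finally, we show that a reweighted estimator is asymptotically normal, with a modified covariance, whatever the regression of the response on the predictors.

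## 1 Introduction

In studies with more predictors than subjects, a basic question is whether one predictor carries information about the response beyond that in the others. A model for the response may be hard to justify even when the dependence among the predictors is simple. It is then attractive to place all structural assumptions on the predictors.

Sliced inverse regression (Li, 1991) avoids a response model by replacing the response with slice indicators. Guo et al. (2024) developed high-dimensional chi-squared tests within sufficient dimension reduction. Bradic et al. (2022) showed that one sparse row of the precision matrix permits root-$n$ inference in a dense linear model. Shah and Bühlmann (2023) constructed conditional independence tests that need a sparse model for only one of the two variables. Ye, Rakshe and Liang (2024), henceforth YRL, estimate the covariance between the slice indicators and the residual of one predictor given the rest. Their Theorem 1 is a central limit theorem for this estimator.

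This article began as an attempt to simplify its proof, but the statement turns out to be false (Proposition 1). Our Theorem 1 gives the corrected statement, and Corollary 1 identifies exactly when the original linear expansion holds. The proof consists of one identity and three short lemmas. It needs no multivariate Berry–Esseen theorem, no matrix inversion and no conditions on individual slices. Theorem 2 obtains asymptotic normality with no bias term by changing the estimator.

The ideas have clear precedents. The failure is an instance of regularization bias (Chernozhukov et al., 2018). Niu et al. (2022, Section 3) exhibit the same mechanism for a closely related test, using an idealized ridge fit and LASSO simulations. Our correction adapts the program of Wang and Shah (2020), which balances covariates against an independent sample and is related to that of Athey et al. (2018). The link between such weights and penalized regression is known (Ben-Michael et al., 2021). What we add to this construction is a short argument that, with a slightly larger tolerance, the weights approach a deterministic linear function. This yields an unconditional normal limit.

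Section 2 records the setting and the claim of YRL. Sections 3.1 and 3.2 prove the corrected theorem, and Section 3.3 gives counterexamples. Sections 3.4 and 3.5 treat the reweighted estimator and its test. Section 4 discusses limitations, and the Appendix contains the remaining proofs.

## 2 Sufficient Dimension Association

### 2.1 Assumptions and notations

We observe $n$ independent copies of $(X,Y)$, whose law may depend on $n$. The vector $X\in\mathbb R^p$ is centered Gaussian with nonsingular covariance, scaled so that all variances are at most one. Fix an index $i$ and write $W=X_{-i}$. Then
$$X_i=\zeta^\top W+Z,\qquad Z\sim N(0,\sigma^2)\text{ independent of }W,\qquad 0<\sigma\le1 .$$
Let $S$ be the support of $\zeta$. Put $s=|S|+1$, which is $I_i$ in YRL. Nothing is assumed about the law of $Y$ given $X$.

We write $P_n$ for the sample average and $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm. For a matrix $B$ with columns $B_l$, set
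$$\|B\|_{2,\infty}=\max_l\|B_l\|,\qquad \|B\|_{2,1}=\sum_l\|B_l\|.$$
Thus $\|Bv\|\le\|B\|_{2,\infty}\|v\|_1$ and $|\langle B,B'\rangle|\le\|B\|_{2,\infty}\|B'\|_{2,1}$. The letter $C$ denotes absolute constants.

The dimension of our statistics may grow, so convergence in distribution needs a definition. We write $T_n\approx N(0,\Omega_n)$ if
$$\sup_f\,\bigl|\mathrm Ef(T_n)-\mathrm Ef\bigl(N(0,\Omega_n)\bigr)\bigr|\to0,$$
where $f$ ranges over the 1-Lipschitz functions bounded by one. In fixed dimension with $\Omega_n$ convergent, this is ordinary convergence in distribution. The relation is unaffected by adding to $T_n$ a vector of norm $o_p(1)$.

### 2.2 The measure and the claimed limit

Partition the range of $Y$ into slices $\mathcal J_1,\dots,\mathcal J_H$. Let $G\in\mathbb R^H$ have coordinates $I(Y\in\mathcal J_h)$, so that $\|G\|=1$. The SDA, its proposed influence function and the covariance of that function are
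$$\nu=\mathrm E[GZ],\qquad \psi=GZ-\nu,\qquad \Omega=\mathrm E[\psi\psi^\top].$$
YRL estimate $\nu$ by $\hat\nu=P_n[G\hat Z]$, where $\hat Z=X_i-\hat\zeta^\top W$ and
$$\hat\zeta\in\arg\min_b\ \tfrac12P_n(X_i-b^\top W)^2+\lambda\|b\|_1 .$$
We restate their conditions under their labels.

- **(C3)** For constants $a,\kappa>0$, we have $P_n(b^\top W)^2\ge\kappa\|b\|^2$ whenever $\|b_{S^c}\|_1\le a\|b_S\|_1$. As the design is random, this is required with probability tending to one.
- **(C4)** $\log p=o(n)$.
- **(C5)** $sH\log p=o(\sqrt n)$, and $\lambda^2\ge C_0\sigma^2\{\log(p-1)+\log\delta\}/n$ for a constant $C_0$ and a sequence $\delta\to\infty$ with $\delta=o(p)$.
- **(C6)** $\gamma_1/H\le P(Y\in\mathcal J_h)\le\gamma_2/H$ for all $h$, with positive constants $\gamma_1,\gamma_2$.
- **(C7)** $|\mathrm E(Z\mid Y\in\mathcal J_h)|$ and $\mathrm E(Z^2\mid Y\in\mathcal J_h)$ are $O(H)$, uniformly in $h$.

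**Claim (YRL, Theorem 1).** *If (C3)–(C7) hold, $H=o(n^2)$ and $\Omega$ is invertible, then $\sqrt n(\hat\nu-\nu)\to N(0,\Omega)$ in distribution.*

Three of these hypotheses are redundant. Condition (C5) already forces $H=o(\sqrt n)$. Condition (C6) gives (C7), because $\mathrm E(Z^2\mid Y\in\mathcal J_h)\le H/\gamma_1$. It also gives invertibility: $Z$ has no atoms, so $(v^\top G)Z$ is constant only if $v=0$.

## 3 Statistical Inference

### 3.1 Target of estimation

Put $\Delta=\hat\zeta-\zeta$ and $M=\mathrm E[GW^\top]$. Since $\hat Z=Z-W^\top\Delta$, we have the identity
$$\hat\nu-\nu+M\Delta=P_n\psi-\bigl(P_n[GW^\top]-M\bigr)\Delta. \tag{1}$$
Hence $\hat\nu$ is naturally centered at $\nu-M\Delta$.

The proof of Lemma 1 in YRL applies a tail bound for mean-zero variables to $G_hW_l$, whose mean is $M_{hl}$. This is where the term $M\Delta$ is lost. The matrix $M$ is generally nonzero when $Y$ depends on the other predictors.

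### 3.2 Theoretical properties

We use two conditions.

- **(A1)** $p\to\infty$, $s\log p=o(\sqrt n)$ and $H=o(\sqrt n)$.
- **(A2)** $\|\Delta\|_1=O_p\bigl(s\sqrt{\log p/n}\bigr)$.

Condition (A1) follows from (C5). Condition (A2) is the rate on which YRL rely, and any estimator attaining it may be used below. For the LASSO it comes from the following standard bound (Bickel et al., 2009).

**Lemma 1.** *Suppose that $p\to\infty$, that (C3) holds with $a>1$, and that $\lambda\ge2\frac{a+1}{a-1}\sigma\sqrt{\log p/n}$. Then $\|\Delta\|_1\le2(1+a)s\lambda/\kappa$ with probability tending to one.*

So (A2) holds if in addition $\lambda=O(\sqrt{\log p/n})$. This upper bound is not written in (C5), but YRL's argument uses it, and our counterexamples satisfy it.

The next lemma controls the last term of (1).

**Lemma 2.** *Let $V\in\mathbb R^H$ satisfy $\mathrm E\|V\|^4\le3$, with arbitrary dependence on $W$. If $1\le\log p\le\sqrt n$, then*
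$$\mathrm E\,\bigl\|P_n[VW^\top]-\mathrm E[VW^\top]\bigr\|_{2,\infty}\le C\sqrt{\log p/n}.$$

The third lemma controls $P_n\psi$. It is Lindeberg's replacement argument with Gaussian smoothing, as used for Yurinskii's coupling (Pollard, 2002, Chapter 10).

**Lemma 3.** *Let $\xi\in\mathbb R^H$ be centered, with covariance $\Lambda$ and $\beta=\mathrm E\|\xi\|^3<\infty$. For every 1-Lipschitz $f$,*
$$\bigl|\mathrm Ef(\sqrt nP_n\xi)-\mathrm Ef\bigl(N(0,\Lambda)\bigr)\bigr|\le4\,(\beta H/\sqrt n)^{1/3}.$$

The three lemmas are proved in the Appendix. The corrected theorem follows at once.

**Theorem 1.** *Under (A1) and (A2),*
$$\sqrt n(\hat\nu-\nu+M\Delta)=\sqrt nP_n\psi+R,\qquad \|R\|=O_p(s\log p/\sqrt n),$$
*and $\sqrt n(\hat\nu-\nu+M\Delta)\approx N(0,\Omega)$.*

*Proof.* By (1), Lemma 2 with $V=G$, and (A2),
$$\|R\|\le\sqrt n\,\|P_n[GW^\top]-M\|_{2,\infty}\|\Delta\|_1=O_p(s\log p/\sqrt n)=o_p(1).$$
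Since $\|GZ\|=|Z|$, we have $\mathrm E\|\psi\|^3\le8\,\mathrm E|Z|^3\le C$. Lemma 3 and $H=o(\sqrt n)$ then give $\sqrt nP_n\psi\approx N(0,\Omega)$. ∎

The statement does not become empty as $H$ grows. Indeed, $\nu_h^2\le P(Y\in\mathcal J_h)\,\mathrm E[G_hZ^2]$, so (C6) gives $\operatorname{tr}\Omega\ge\sigma^2(1-\gamma_2/H)$. Under (C5) the remainder is also negligible in the $\ell_1$ norm used by YRL, because $\|R\|_1\le\sqrt H\|R\|$.

**Corollary 1.** *Under (A1) and (A2), the expansion $\sqrt n(\hat\nu-\nu)=\sqrt nP_n\psi+o_p(1)$ holds if and only if $\sqrt n\|M\Delta\|=o_p(1)$. In that case $\sqrt n(\hat\nu-\nu)\approx N(0,\Omega)$. A sufficient condition is*
$$s\sqrt{\log p}\,\|M\|_{2,\infty}\to0. \tag{2}$$

This is immediate from Theorem 1 and the bound $\|M\Delta\|\le\|M\|_{2,\infty}\|\Delta\|_1$.

### 3.3 Counterexamples

Condition (2) is restrictive, but the next result shows that it is sharp for bounded $s$.

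**Proposition 1.** *Let $p=n$. Let $W\sim N(0,I_{p-1})$, $Z\sim N(0,3/4)$ and $\epsilon\sim N(0,1)$ be independent, and set*
$$X_i=W_1/2+Z,\qquad Y=\tau W_1+\epsilon,$$
*where $\tau\in(0,1]$ may depend on $n$. Use the slices $(-\infty,0]$ and $(0,\infty)$, and take $\lambda=L\sqrt{\log p/n}$ with a constant $L\ge\max(4,\sqrt{2C_0})$. Then all hypotheses of the Claim hold, $\nu=0$, $\Omega=\frac38I_2$, and*
$$\sqrt n\,\hat\nu=\sqrt nP_n\psi+\{1+o_p(1)\}\,Lc_\tau\sqrt{\log p}\binom{-1}{1}+o_p(1),\qquad c_\tau=\frac{\tau}{\sqrt{2\pi(1+\tau^2)}}.$$
*Hence the claimed limit holds if and only if (2) does. For $\tau=1$, $\sqrt n\|\hat\nu-\nu\|\to\infty$ in probability.*

*Proof.* Bernstein's inequality and a union bound show that the largest entry of $|P_n[WW^\top]-I|$ is $O_p(\sqrt{\log p/n})$. On the cone in (C3) we have $\|b\|_1\le(1+a)\|b\|$, so (C3) holds with $\kappa=1/2$ for every fixed $a$. Conditions (C4)–(C6) hold with $s=H=2$ and $\delta=\log p$.

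Independence of $Z$ and $Y$ gives the values of $\nu$ and $\Omega$. Since $\mathrm E(W_1\mid Y)=\tau Y/(1+\tau^2)$, the first column of $M$ is $c_\tau(-1,1)^\top$. All other columns vanish.

Lemma 1 with $a=3$ gives $\|\Delta\|_1=O_p(\lambda)$. So $\hat\zeta_1>0$ with probability tending to one. On that event, the first LASSO optimality equation reads
$$\lambda=P_n[W_1(Z-W^\top\Delta)]=-\Delta_1+O_p(n^{-1/2})+O_p\bigl(\lambda\sqrt{\log p/n}\bigr).$$
Thus $\Delta_1=-\lambda\{1+o_p(1)\}$. Substituting this in Theorem 1 finishes the proof. ∎

In this example $Y$ is independent of $X_i$ given $W$. Yet for $\tau=1$ the chi-squared test of YRL rejects with probability tending to one. Their covariance estimate $\hat\Omega=P_n[GG^\top\hat Z^2]-\hat\nu\hat\nu^\top$ has trace at most $P_n\hat Z^2\le P_nX_i^2=O_p(1)$. Their statistic $n\hat\nu^\top\hat\Omega^{-1}\hat\nu$ therefore diverges.

For growing $H$, Lemma 3 of YRL asserts a normal approximation uniformly over convex sets. Its proof treats $\mathrm E\|\Omega^{-1/2}\psi\|^3$ as bounded, whereas Jensen's inequality makes it at least $H^{3/2}$. This stronger kind of approximation can fail even when there is no bias.

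**Proposition 2.** *There are models satisfying all hypotheses of the Claim, with $M=0$, in which the Kolmogorov distance between $\sqrt n(\hat\nu_1-\nu_1)$ and $N(0,\Omega_{11})$ does not tend to zero.*

The proof is in the Appendix. Thus the mode of convergence in Theorem 1 cannot be upgraded to uniformity over convex sets, or even half-spaces, throughout the range allowed by (C5).

### 3.4 Bias correction

We now remove the bias without restricting $M$. Assume $n$ is even, discarding one observation if necessary. Split the sample into equal folds with averages $P^{(1)}$ and $P^{(2)}$, and write $k'=3-k$. Attach weights $A_j\in\mathbb R^H$ to the observations in fold $k$ by solving
$$\text{minimize }P^{(k)}\|A\|^2\quad\text{subject to}\quad\bigl\|P^{(k)}[AW^\top]-P^{(k')}[GW^\top]\bigr\|_{2,\infty}\le\mu. \tag{3}$$
Set the weights to zero if (3) is infeasible. With the same full-sample residuals $\hat Z$ as before, define
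$$\tilde\nu=P_n[(G-A)\hat Z].$$
We require the tolerance $\mu$ to satisfy the following condition.

- **(A3)** $\mu\sqrt{n/\log p}\to\infty$ and $\mu s\sqrt{\log p}\to0$.

Such a $\mu$ exists whenever (A1) holds. If (C5) holds and $H\to\infty$, one may take $\mu=H\sqrt{\log p/n}$.

To describe the limit, let $\Gamma$ be the $H\times(p-1)$ matrix minimizing
$$\tfrac12\mathrm E\|G-\Gamma W\|^2+\mu\|\Gamma\|_{2,1}.$$
Put $U=\Gamma W$, $F=(G-U)Z$ and $\Omega_\mu=\operatorname{Var}(F)$. Independence of $W$ and $Z$ gives $\mathrm EF=\nu$. No sparsity is assumed for $\Gamma$.

**Theorem 2.** *Under (A1)–(A3),*
$$\sqrt n(\tilde\nu-\nu)=\sqrt nP_n(F-\nu)+o_p(1)\approx N(0,\Omega_\mu).$$
*If $\|M\|_{2,\infty}\le\mu$, then $\Omega_\mu=\Omega$.*

The proof is in the Appendix. The constraint in (3) removes the bias. The use of the opposite fold keeps the weights independent of the errors $Z$ in their own fold.

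### 3.5 Standard error estimation and hypothesis testing

Let $\hat F=(G-A)\hat Z$ and $\tilde\Omega=P_n[\hat F\hat F^\top]-\tilde\nu\tilde\nu^\top$.

**Theorem 3.** *Under (A1)–(A3), $\|\tilde\Omega-\Omega_\mu\|=o_p(1)$. If also $H$ is fixed, (C6) holds and $\sigma$ is bounded away from zero, then*
$$n(\tilde\nu-\nu)^\top\tilde\Omega^{-1}(\tilde\nu-\nu)\to\chi^2_H\quad\text{in distribution.}$$

The proof is in the Appendix. If $Y$ is independent of $X_i$ given $W$, then $\nu=0$. Theorem 3 therefore gives an asymptotically valid test of this hypothesis, as well as confidence regions for $\nu$.

## 4 Discussion

The Claim of YRL is false, and we have proved two replacements for it. Theorem 1 keeps the estimator and the covariance but changes the centering. Theorem 2 keeps the centering but changes the estimator and the covariance. The bias $M\Delta$ is consistent with the simulations in Section 4.2.5 of YRL, where the type I error grows with the number of active predictors correlated with the one tested.

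*The influence function must change.* No estimator has influence function $\psi$ in all the models allowed by the Claim. Take the model of Proposition 1 with $\tau=1$. Compare it with the model in which $\zeta_1=1/2+n^{-1/2}$ and $\sigma^2=1-\zeta_1^2$. These are local alternatives in a smooth one-parameter Gaussian family, so they are contiguous, and both have $\nu=0$. If one estimator had the expansion under both, the two versions of $\sqrt nP_n\psi$ would differ by $o_p(1)$. Their difference is $P_n[GW_1]$, which converges to $c_1(-1,1)^\top\ne0$.

*Limitations.* For fixed $H$, choosing $\mu$ requires an upper bound on $s$. We have not studied cross-validated tuning or finite-sample performance. YRL's proof of false discovery rate control relies on the expansion refuted here, and we do not repair that result.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Given the errors $Z_j$, each $P_n[W_lZ]$ is centered Gaussian with variance at most $P_nZ^2/n$. On the event $P_nZ^2\le3\sigma^2/2$, a union bound shows that $\|P_n[WZ]\|_\infty>2\sigma\sqrt{\log p/n}$ has conditional probability at most $2p^{-1/3}$. So, with $\rho=(a-1)/(a+1)$, we have $\|P_n[WZ]\|_\infty\le\rho\lambda$ with probability tending to one.

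Optimality gives $P_n[W(Z-W^\top\Delta)]=\lambda z$ for a subgradient $z$ of $\|\cdot\|_1$ at $\hat\zeta$. This subgradient satisfies $z^\top\Delta\ge\|\Delta_{S^c}\|_1-\|\Delta_S\|_1$. Taking the inner product of the optimality equation with $\Delta$ gives
$$0\le P_n(W^\top\Delta)^2\le(1+\rho)\lambda\|\Delta_S\|_1-(1-\rho)\lambda\|\Delta_{S^c}\|_1 .$$
Hence $\Delta$ lies in the cone of (C3), and $\kappa\|\Delta\|^2\le2\lambda\sqrt s\|\Delta\|$. The result follows from $\|\Delta\|_1\le(1+a)\sqrt s\|\Delta\|$. ∎

### A.2 Proof of Lemma 2

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): an $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $P(|f-\mathrm Ef|>t)\le2e^{-t^2/(2L^2)}$. If $f\ge0$, it follows that $\|f\|_{L_q}\le\mathrm Ef+CL\sqrt q$. Take $q=2\log p$. For at most $p$ such nonnegative variables, with any joint law,
$$\bigl\|\max_lf_l\bigr\|_{L_2}\le p^{1/q}\max_l\|f_l\|_{L_q}\le C\bigl(\max_l\mathrm Ef_l+L\sqrt{\log p}\bigr). \tag{4}$$

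Each $(P_nW_l^4)^{1/4}$ is an $n^{-1/4}$-Lipschitz function of a standard Gaussian vector and has mean at most $3^{1/4}$. By (4) and $\log p\le\sqrt n$, their maximum $Q$ satisfies $\|Q\|_{L_2}\le C$.

By symmetrization, the expectation in the lemma is at most $C\,\mathrm E\max_l\|P_n[gVW_l]\|$, where $g_1,\dots,g_n$ are independent standard normal multipliers. Given the data, the function $g\mapsto\|P_n[gVW_l]\|$ has both mean and Lipschitz constant at most
$$n^{-1/2}\bigl(P_n[\|V\|^2W_l^2]\bigr)^{1/2}\le n^{-1/2}(P_n\|V\|^4)^{1/4}\,Q.$$
Apply (4) conditionally on the data. Then average, using $\mathrm E[(P_n\|V\|^4)^{1/4}Q]\le3^{1/4}\|Q\|_{L_2}\le C$. ∎

### A.3 Proof of Lemma 3

We may assume $\beta>0$. Let $f_t(x)=\mathrm Ef(x+t\eta)$ with $\eta\sim N(0,I_H)$, so that $|f_t-f|\le t\sqrt H$. For a unit vector $v$, Gaussian integration by parts gives
$$|\partial_v^3f_t(x)|=t^{-2}\bigl|\mathrm E[\partial_vf(x+t\eta)\{(v^\top\eta)^2-1\}]\bigr|\le2t^{-2}.$$

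A vector $\xi'\sim N(0,\Lambda)$ has $\mathrm E\|\xi'\|^4\le3(\operatorname{tr}\Lambda)^2$, and hence $\mathrm E\|\xi'\|^3\le3\beta$. Replace the summands of $\sqrt nP_n\xi$ by independent copies of $\xi'$, one at a time. The first two moments agree, so by Taylor's formula each replacement changes the expectation of $f_t$ by at most $\frac16\cdot2t^{-2}\cdot4\beta n^{-3/2}$. The total error for $f$ is at most
$$2t\sqrt H+\frac{4\beta}{3t^2\sqrt n}.$$
Choose $t^3=\beta/\sqrt{nH}$. ∎

### A.4 Proof of Proposition 2

Let $p=n$, $X\sim N(0,I_p)$, $H=\lfloor n^{2/5}\rfloor$ and $\lambda=L\sqrt{\log p/n}$, with $L$ as in Proposition 1. Then $\zeta=0$, $Z=X_i$ and $s=1$. Put
$$E_1=[-1/H,1/H]\cup[1,1+1/n].$$
Divide the complement of $E_1$ into sets $E_2,\dots,E_H$ of equal standard normal measure. Let $Y=h$ when $Z\in E_h$, with one slice for each value.

Conditions (C3)–(C6) hold, and $M=0$. Since $S$ is empty, the cone condition in Section A.1 forces $\hat\zeta=0$ with probability tending to one. On that event $n\hat\nu_1=\sum_jZ_jI(Z_j\in E_1)$.

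The contribution of $[-1/H,1/H]$ to this sum has mean zero and variance at most $n/H^3\to0$. The contribution of $[1,1+1/n]$ converges in law to a Poisson variable with mean $\theta=(2\pi e)^{-1/2}$. Also $n\nu_1\to\theta$ and $n\Omega_{11}\to\theta$. Thus $\sqrt n(\hat\nu_1-\nu_1)/\sqrt{\Omega_{11}}$ has a standardized Poisson limit, which is not normal. ∎

### A.5 Proof of Theorem 2

*The population fit.* Let $D=\mathrm E[(G-U)W^\top]$. The optimality conditions for $\Gamma$ are $\|D\|_{2,\infty}\le\mu$ and $\langle D,\Gamma\rangle=\mu\|\Gamma\|_{2,1}$. They hold at $\Gamma=0$ when $\|M\|_{2,\infty}\le\mu$, which proves the last assertion. In general they give
$$\mathrm E\|U\|^2+\mu\|\Gamma\|_{2,1}=\langle M,\Gamma\rangle=\mathrm E[G^\top U]\le(\mathrm E\|U\|^2)^{1/2}. \tag{5}$$
Hence $\mathrm E\|U\|^2\le1$ and $\mu\|\Gamma\|_{2,1}\le1$. Since $U$ is centered Gaussian, $\mathrm E\|U\|^4\le3$. Since $U$ is independent of $Z$, $\mathrm E\|F\|^4\le C$.

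*The weights.* Let $r$ be the largest of the four quantities
$$\bigl\|P^{(k)}[VW^\top]-\mathrm E[VW^\top]\bigr\|_{2,\infty},\qquad k\in\{1,2\},\quad V\in\{G,U\}.$$
By Lemma 2 and (A3), $t=2r/\mu=o_p(1)$. We work on the event $t\le1$.

The weights $(1-t)U+tG$ are feasible in (3), because their imbalance is at most $(1-t)\|D\|_{2,\infty}+2r\le\mu$. Minimality of $A$ and convexity give
$$P^{(k)}\|A\|^2\le P^{(k)}\|U\|^2+t.$$
Feasibility of $A$ and (5) give
$$P^{(k)}[A^\top U]=\langle P^{(k)}[AW^\top],\Gamma\rangle\ge\langle M,\Gamma\rangle-(\mu+r)\|\Gamma\|_{2,1}\ge\mathrm E\|U\|^2-t.$$
Combining the two inequalities yields
$$P^{(k)}\|A-U\|^2\le2\bigl(P^{(k)}\|U\|^2-\mathrm E\|U\|^2\bigr)+3t=o_p(1). \tag{6}$$

*The expansion.* By definition,
$$\tilde\nu=P_nF-P_n[(A-U)Z]-P_n[(G-A)W^\top]\Delta.$$
Averaging the two constraints in (3) gives $\|P_n[(G-A)W^\top]\|_{2,\infty}\le\mu$. The last term therefore has norm at most $\mu\|\Delta\|_1=o_p(n^{-1/2})$, by (A2) and (A3).

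For the middle term, condition on all of fold $k'$ and on the vectors $W_j$ in fold $k$. This fixes $A$ and $U$ in fold $k$, while the errors $Z_j$ there remain independent $N(0,\sigma^2)$ variables. The conditional mean of $\|P^{(k)}[(A-U)Z]\|^2$ is thus $(2\sigma^2/n)P^{(k)}\|A-U\|^2$. By (6) and the conditional Markov inequality, the middle term is $o_p(n^{-1/2})$.

Lemma 3 with $\xi=F-\nu$ completes the proof. ∎

### A.6 Proof of Theorem 3

We have $\hat F-F=(U-A)Z-(G-A)W^\top\Delta$. The conditioning used in Section A.5 and (6) give $P_n\|(U-A)Z\|^2=o_p(1)$. Also $P_n\|G-A\|^2=O_p(1)$ by (6), and
$$\max_j|W_j^\top\Delta|\le\max_{j,l}|W_{jl}|\,\|\Delta\|_1=O_p\bigl(s\sqrt{\log p\,\log(np)/n}\bigr)=o_p(1).$$
The last step uses (A1) if $p\ge n^{1/4}$, and $s\le p$ otherwise. Hence $P_n\|\hat F-F\|^2=o_p(1)$.

Since $\mathrm E\|F\|^4\le C$, Chebyshev's inequality gives $\|P_n[FF^\top]-\mathrm E[FF^\top]\|=O_p(n^{-1/2})$. The Cauchy–Schwarz inequality and $\|\tilde\nu-\nu\|=o_p(1)$ now give the first assertion.

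For the second assertion, Theorem 2 shows that it suffices to bound the smallest eigenvalue of $\Omega_\mu$ away from zero. Suppose instead that $v_n^\top\Omega_\mu v_n\to0$ along a subsequence, for unit vectors $v_n$. Pass to a further subsequence along which $v_n\to v$ and $(G,v_n^\top U,Z)$ converges in law to some $(G^*,u,Z^*)$.

In the limit, $u$ is centered Gaussian, possibly zero. The variable $Z^*$ is nondegenerate Gaussian and independent of $u$. By (C6), $G^*$ equals each coordinate vector with positive probability. Bounded fourth moments imply that $(v^\top G^*-u)Z^*$ has variance zero, so it equals a constant $c$ almost surely.

If $c\ne0$, then $Z^*$ takes one of finitely many values determined by $u$. This is impossible by independence. So $c=0$ and $u=v^\top G^*$. A centered Gaussian variable with finitely many values is zero, which forces $v=0$, a contradiction. ∎
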